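# Maximizing the Complex Stability Radius of a Real Polynomial Family with One Affine Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The complex stability radius of a monic polynomial is the size of the smallest complex perturbation of its coefficients that makes it unstable. We study its global maximization over real monic polynomials of degree $n$ subject to one affine constraint, a problem left open by Blondel, Gürbüzbalaban, Megretski and Overton. In continuous time, either the signs in the constraint show that the optimal value is zero or infinite, or that value is the supremum of an explicit log-concave function of $\lfloor n/2\rfloor$ variables. In the latter case, if the constraint involves both of the first two nonleading coefficients, there is exactly one stable local maximizer. It is given by an interpolation formula and can be approximated in polynomial time. The results extend to a prescribed decay rate and to a class of weighted $H_\infty$ objectives. In discrete time we obtain an analogous formula for the optimal value, but no efficient algorithm.

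## I. INTRODUCTION

Many controller design problems come down to choosing, from a parametrized family of monic polynomials, a member that stays stable under the largest possible perturbation. When the controller has fixed low order, even finding a stable member is difficult: this is NP-hard already for affine families [Löf26], [ACNT26], [Liu26].

Families defined by a single affine constraint are an exception. They arise in static output feedback with one input and one unmeasured state, and in the control of a scalar plant by a controller whose order is two less than that of the plant. Building on Chen's thesis [Che79], Blondel, Gürbüzbalaban, Megretski and Overton [BGMO12] minimized the root radius and root abscissa over such families explicitly. Their optimal polynomials have roots of high multiplicity, which are very sensitive to perturbation. They therefore suggested optimizing the complex stability radius instead, and noted that no way of finding its global optimum was known.

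In this paper we show that, for real coefficients and in continuous time, this robust problem is equivalent to a convex one. It is not convex in the coefficients. The right variables are the logarithms of the frequencies at which a worst-case perturbation places a root on the imaginary axis.

For instance, second-order controllers for the two-mass-spring system produce the monic polynomials of degree 6 with $a_3=2a_1$. The best decay rate is $\sqrt{3/5}$ and is achieved by a root of multiplicity 6 [BGMO12]. We will see that for each required decay rate strictly between $\sqrt{1/5}$ and $\sqrt{3/5}$ there is a unique most robust polynomial, found by maximizing a concave function of three variables. Below $\sqrt{1/5}$, the stability radius can be made arbitrarily large.

Theorem 1 gives a formula for the optimal value in discrete time. Theorem 3 gives the continuous-time formula for a general positive polynomial weight. For a class of weights that includes the one defining the stability radius, Theorem 6 shows that the formula is log-concave. Under a nondegeneracy condition, Theorem 7 constructs the optimal polynomial and rules out other stable local maximizers. Theorem 8 then gives a polynomial-time algorithm for weights with nonnegative coefficients. Corollary 9 treats decay rates. Finally, Theorem 10 identifies the closed convex hull of the set of robustly Hurwitz polynomials, which lets us handle any number of inequality constraints with nonnegative coefficients.

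Later work on the problems of [BGMO12] concerns the roots of extremal polynomials under several constraints [EGGO17], [DRS24], without robustness. Robust objectives for fixed-order design have been treated by local optimization [BLO03], [BHLO06]. Convexity or global optimality results are known when the controller order is unrestricted [RM94] or the whole state is measured [GH22]. The closest result we know for a degree-constrained problem is that of Ruscheweyh and Varga [RV86], who maximized the minimum modulus on the disk of a polynomial with two prescribed values.

Three classical ideas enter our proofs. The quotient that we maximize is modeled on de la Vallée Poussin's reference-set formula in Chebyshev approximation [Che66]. The spectral factorization we use is that of insertion-loss filter design [Dar39]. The rules for log-convex functions are those of geometric programming [BKVH07].

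Sections II and III treat discrete and continuous time. Section IV contains examples and Section V lists what remains open. Two proofs are deferred to appendices.

## II. DISCRETE-TIME STABILITY

Throughout the paper $n\ge2$, and $B_0,\dots,B_n$ are real numbers with $B_1,\dots,B_n$ not all zero. Define a linear functional on complex polynomials of degree at most $n$ by

$$L(g_0s^n+g_1s^{n-1}+\dots+g_n)=\sum_{j=0}^nB_jg_j,$$

and let

$$P=\{p(s)=s^n+a_1s^{n-1}+\dots+a_n \mid L(p)=0,\ a_j\in\mathbb R\}.$$

The Euclidean distance from $p$ to the set of complex monic polynomials vanishing at $z$ is

$$|p(z)|\,/\,\|(1,z,\dots,z^{n-1})\|_2 .$$

The *complex stability radius* of a stable polynomial is the minimum of this quantity over the boundary of the stability region [HP05]. For a Schur stable polynomial it equals $M(p)/\sqrt n$, where $M(p)=\min_{|z|=1}|p(z)|$.

Let $r$ be a monic polynomial of degree $n$ with simple roots. For each root $z$, put

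$$\mu_z=\frac{L\big(r(s)/(s-z)\big)}{r'(z)} .$$

Lagrange interpolation of $p-r$ shows that every monic $p$ of degree $n$ satisfies

$$L(p)=L(r)+\sum_{r(z)=0}\mu_z\,p(z). \tag{1}$$

Jensen's formula gives $M(p)\le1$ for Schur stable $p$. Hence $s^n$ is optimal if $B_0=0$, and otherwise we may take $B_0=1$.

*Theorem 1:* Suppose that $B_0=1$ and that $P$ contains a Schur stable polynomial. Then

$$\max\{M(p)\mid p\in P\text{ Schur stable}\}=\sup_r\ \frac{-L(r)}{\sum_{r(z)=0}|\mu_z|},$$

where $r$ ranges over the real monic polynomials of degree $n$ with $n$ distinct roots on the unit circle.

*Proof:* We begin with an observation. If $p$ is real, monic and Schur stable with $L(p)\le0$, then $P$ contains a Schur stable $\tilde p$ with $M(\tilde p)\ge M(p)$. Indeed, the polynomials $t^np(s/t)$, $0\le t\le1$, join $s^n$ to $p$, so $L$ vanishes at one of them. The minimum modulus principle, applied to the reversed polynomial, gives $M\ge M(p)$ along this path.

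Let $r$ have quotient $\epsilon>0$. Applying (1) to $s^n$ shows that $\epsilon<1$. Choose $c>0$ so that $\epsilon^2+c|r|^2$ has geometric mean 1 on the circle. By the Fejér–Riesz theorem, it equals $|p|^2$ there for a real monic Schur stable $p$ of degree $n$. We have $M(p)=\epsilon$, and $|p|=\epsilon$ at the roots of $r$, so $L(p)\le0$ by (1). The observation now gives the inequality $\ge$.

Conversely, an optimal $p$ exists by compactness. Put $\epsilon=M(p)$ and let $C$ be the set of points on the circle where $|p|=\epsilon$. Since $p\ne s^n$, the nonnegative trigonometric polynomial $|p|^2-\epsilon^2$ is not identically zero, so $|C|\le n$.

Consider the real polynomials $g$ of degree less than $n$ with $\operatorname{Re}(g/p)>0$ on $C$. They exist by interpolation. For each of them, $M(p+tg)>\epsilon$ for small $t>0$, so optimality and the observation force $L(g)>0$. Farkas' lemma gives numbers $\lambda_z=\lambda_{\bar z}\ge0$ such that

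$$L(g)=\sum_{z\in C}\lambda_z\,g(z)/p(z)\qquad(\deg g<n).$$

Any monic $r$ of degree $n$ vanishing on $C$ therefore satisfies $-L(r)=L(p-r)=\sum\lambda_z$. If its roots are simple, then also $\sum|\mu_z|=\sum\lambda_z/\epsilon$, and its quotient is $\epsilon$.

We can complete $C$ to a conjugation-invariant set of $n$ points on the circle unless $n$ is odd and $C$ contains both $1$ and $-1$. In that case, replace $1$ by $e^{\pm i\tau}$ and complete with fixed conjugate pairs. As $\tau\to0$, the Lagrange polynomials of $e^{\pm i\tau}$ tend to $1/2$ at the point $1$, and the others tend to $0$ there. Hence the quotient tends to $\epsilon$. ■

*Remark 2:* In discrete time the maximizer need not be unique. The cubics with $a_2=2$ include Schur stable ones, none of which has $a_1=0$. The map $p(s)\mapsto-p(-s)$ preserves this family and $M$, and changes the sign of $a_1$.

## III. CONTINUOUS-TIME STABILITY

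A *weight* is an even real polynomial $W$ of degree at most $2n$ that is positive on $\mathbb R$. Write $w(i\nu)=W(\nu)^{1/2}$. For a Hurwitz stable $p$ define

$$\beta_W(p)=\inf_{\nu\in\mathbb R}\frac{|p(i\nu)|}{w(i\nu)},$$

and put $\beta_W(p)=0$ otherwise. The complex stability radius corresponds to

$$W(\nu)=1+\nu^2+\dots+\nu^{2n-2}.$$

Let $\eta$ be the coefficient of $\nu^{2n}$ in $W$, and put $\beta_\infty=\eta^{-1/2}$. Letting $\nu\to\infty$ shows that $\beta_W\le\beta_\infty$. For the stability radius, $\eta=0$ and $\beta_\infty=\infty$. Our problem is to find

$$\beta^*:=\sup_{p\in P}\beta_W(p).$$

Let $m=\lfloor n/2\rfloor$. For $\omega=(\omega_1,\dots,\omega_m)$ with $0<\omega_1<\dots<\omega_m$, define

$$r_\omega(s)=s^{n-2m}\prod_{k=1}^m(s^2+\omega_k^2),\qquad \Psi(\omega)=\sum_{r_\omega(z)=0}|\mu_z|\,w(z),\qquad R(\omega)=\frac{-L(r_\omega)}{\Psi(\omega)},$$

and let $R^*=\sup_\omega R(\omega)$.

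These functions have simple closed forms. Put $x_k=\omega_k^2$. Let $E_l$ be the $l$-th elementary symmetric function of $x_1,\dots,x_m$, and let $E_l^{(k)}$ be the same function with $x_k$ omitted. Set

$$A=\sum_{l=1}^mB_{2l}E_l,\qquad U_k=\sum_{l=0}^{m-1}B_{2l+1}E^{(k)}_l,\qquad V_k=\omega_k\sum_{l=0}^{m-1}B_{2l+2}E^{(k)}_l,$$

$$D_k=\omega_k^{\,n-2m+1}\prod_{j\ne k}|x_j-x_k|,\qquad \phi_k=(2k-1+n-2m)\frac\pi2 .$$

Expanding the products gives $L(r_\omega)=B_0+A$ and

$$L\Big(\frac{r_\omega(s)}{s-i\omega_k}\Big)=U_k+iV_k,\qquad r_\omega'(i\omega_k)=2D_ke^{i\phi_k}. \tag{2}$$

Consequently

$$\Psi=\sum_{k=1}^m\frac{w(i\omega_k)\sqrt{U_k^2+V_k^2}}{D_k}\;+\;w(0)\,|\mu_0|,\qquad \mu_0=\frac{\sum_{l=0}^mB_{2l+1}E_l}{x_1\cdots x_m}, \tag{3}$$

where the term involving $\mu_0$ is present only for odd $n$.

*Theorem 3:* Let $W$ be any weight. Exactly one of the following cases occurs.

1) The nonzero numbers among $B_0,\dots,B_n$ have a common sign. Then $P$ has no Hurwitz stable member and $\beta^*=0$.

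2) Both signs occur among $B_1,\dots,B_n$. Then $\beta^*=\beta_\infty$.

3) After multiplying $L$ by a nonzero scalar,

$$B_0=-1,\qquad B_1,\dots,B_n\ge0. \tag{4}$$

Then $\beta^*=\min\{R^*,\beta_\infty\}$.

The first case is immediate because Hurwitz stable polynomials have positive coefficients. That a stable member exists in the other two cases is due to Chen [Che79].

For $0<\epsilon<\beta_\infty$, let $K_\epsilon$ be the set of real monic polynomials of degree $n$ with $\beta_W(p)\ge\epsilon$. For each $\omega$, spectral factorization gives a unique monic Hurwitz stable $p_{\epsilon,\omega}$, necessarily real, such that

$$|p_{\epsilon,\omega}(i\nu)|^2=\epsilon^2W(\nu)+(1-\epsilon^2\eta)\,|r_\omega(i\nu)|^2\qquad(\nu\in\mathbb R). \tag{5}$$

It lies in $K_\epsilon$ and has modulus $\epsilon w$ at the roots of $r_\omega$. Thus (1) gives

$$L(p_{\epsilon,\omega})\le L(r_\omega)+\epsilon\Psi(\omega)=\big(\epsilon-R(\omega)\big)\Psi(\omega). \tag{6}$$

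We need two lemmas. The first turns such an inequality into an equality.

*Lemma 4:* If $p\in K_\epsilon$ and $B_jL(p)<0$ for some $j\ge1$, then $K_\epsilon\cap P\ne\emptyset$.

*Proof:* Let $g(s)=(s+\tau)^{n-j}(1+\tau s)^{j-1}$, which is Hurwitz stable of degree $n-1$ for $\tau>0$. For small $\tau$, the number $L(g)$ has the sign of $B_j$. For $t\ge0$, let $p_t$ be the monic Hurwitz stable polynomial with $|p_t|^2=|p|^2+t^2|g|^2$ on the imaginary axis. This is a continuous path in $K_\epsilon$ starting at $p$.

As $t\to\infty$, the polynomials $p_t/t$ remain bounded. Any limit point has nonnegative coefficients, has modulus $|g|$ on the axis, and has no root in the open right half-plane. It must therefore equal $g$. Hence $L(p_t)/t\to L(g)$, and $L$ changes sign along the path. ■

Say that $p$ is *aligned at* $\omega$ if $\mu_zp(z)$ is real and nonnegative for every root $z$ of $r_\omega$. In that case (1) gives an inequality opposite to (6):

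$$L(p)=L(r_\omega)+\sum_z|\mu_z|\,|p(z)|\ \ge\ L(r_\omega)+\beta_W(p)\Psi(\omega). \tag{7}$$

*Lemma 5:* Assume (4) and $B_1>0$. Then every real monic Hurwitz stable polynomial of degree $n$ is aligned at some $\omega$.

*Proof:* Let $\theta(\nu)$ be the continuous argument of $p(i\nu)$ with $\theta(0)=0$. It increases strictly from $0$ to $n\pi/2$ on $[0,\infty)$. Since $\phi_1\ge\pi/2$ and $\phi_m=(n-1)\pi/2$, the intervals

$$I_k=\theta^{-1}\big([\phi_k-\pi/2,\ \phi_k]\big),\qquad k=1,\dots,m,$$

are compact, disjoint and in increasing order. On their product, $U_k\ge B_1>0$ and $V_k\ge0$. Thus $\psi_k=\arg(U_k+iV_k)\in[0,\pi/2)$ is continuous there.

The map with components $\theta^{-1}(\phi_k-\psi_k(\omega))$ sends $I_1\times\dots\times I_m$ into itself, so it has a fixed point by Brouwer's theorem. At the fixed point $\omega_1>0$, because $\psi_1<\pi/2$. By (2), $\mu_zp(z)>0$ for $z=i\omega_k$, and hence also for $z=-i\omega_k$. If $n$ is odd, then $\mu_0p(0)>0$ by (3). ■

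We can now prove Theorem 3.

*Proof:* In case 2, take any $\epsilon\in(0,\beta_\infty)$ and any $\omega$. Either $p_{\epsilon,\omega}\in P$ or Lemma 4 applies to it. Thus $\beta^*\ge\epsilon$.

In case 3, note that $R^*>0$, since $A<1$ for small $\omega$. If $0<\epsilon<\min\{R(\omega),\beta_\infty\}$, then (6) and Lemma 4 give $\beta^*\ge\epsilon$.

It remains to show that $\beta_W(p)\le R^*$ for every stable $p\in P$. If $B_1>0$, this follows from Lemma 5 and (7). If $B_1=0$, replace $B_1$ temporarily by $\tau>0$. This leaves $A$ unchanged, does not decrease $\Psi$, and changes $L(p)$ to $\tau a_1$. Lemma 5 and (7) give a point $\omega$ at which the original functions satisfy

$$A(\omega)+\beta_W(p)\Psi(\omega)\le1+\tau a_1 .$$

Put $t=(1+\tau a_1)^{-1/2}$. Then $A(t\omega)\le t^2A(\omega)$. The denominators in (3) are homogeneous of degree $n-1$, so

$$\Psi(t\omega)\le c(t)\Psi(\omega),\qquad c(t)=t^{1-n}\sup_\nu\frac{w(it\nu)}{w(i\nu)} .$$

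It follows that $R(t\omega)\ge t^2\beta_W(p)/c(t)$. Since $\nu W'(\nu)/W(\nu)$ is bounded, $c(t)\to1$ as $\tau\to0$. ■

Call a weight *admissible* if $\log W(e^\xi)$ is a convex function of $\xi\in\mathbb R$. Every weight with nonnegative coefficients is admissible, including the weight of the stability radius.

*Theorem 6:* Assume (4), let $W$ be admissible, and put $\xi_k=\log\omega_k$. Then $A$ and $\log\Psi$ are convex functions of $\xi$ on the cone $\xi_1<\dots<\xi_m$. Consequently, the set where $R>0$ is convex in these coordinates and $\log R$ is concave on it. If $B_2>0$, then $\log R$ is strictly concave.

*Proof:* Positive log-convex functions are closed under sums, convergent series, products and positive powers. They include the monomials in $\omega$, which are exponentials of linear functions of $\xi$. By (4), each of $A$, $U_k$, $V_k$ and $\mu_0$ is therefore log-convex or identically zero. Admissibility says that $w(i\omega_k)$ is log-convex. For $j>k$,

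$$\frac1{x_j-x_k}=\sum_{l\ge0}\frac{x_k^{\,l}}{x_j^{\,l+1}}$$

is log-convex, and hence so is each $1/D_k$. By (3), $\Psi$ is log-convex.

Finally, $\log R=\log(1-A)-\log\Psi$ on the convex set $\{A<1\}$. If $B_2>0$, then $A$ contains the strictly convex term $B_2\sum_ke^{2\xi_k}$. ■

The next result transfers this conclusion to the original problem.

*Theorem 7:* Assume (4) with $B_1,B_2>0$, and let $W$ be admissible. Then $R$ has a unique maximizer $\omega^*$. Suppose also that $R^*<\beta_\infty$, as is automatic when $\deg W<2n$. For a Hurwitz stable $p\in P$, the following statements are equivalent:

1) $p$ is a global maximizer of $\beta_W$ on $P$.

2) $p$ is a local maximizer of $\beta_W$ on $P$.

3) $p=p_{\epsilon,\omega}$ for some $\epsilon\in(0,\beta_\infty)$ and some $\omega$ at which $p$ is aligned.

Exactly one polynomial has these properties. With $r=r_{\omega^*}$, it is

$$p^*(s)=r(s)+R^*\sum_{r(z)=0}w(z)\,\frac{\overline{\mu_z}}{|\mu_z|}\,\frac{r(s)}{r'(z)(s-z)}. \tag{8}$$

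*Proof:* Where $R>0$ we have

$$\sum_kx_k<\frac1{B_2},\qquad R\le\frac1\Psi\le\frac{D_k}{B_1\min w}\quad(k=1,\dots,m). \tag{9}$$

So the set $\{R>0\}$ is bounded, and $R$ tends to zero at its boundary, including where $\omega_1\to0$ or two frequencies merge. A maximizer exists, and it is unique by Theorem 6.

Let $p^*=p_{R^*,\omega^*}$. By (6), $L(p^*)\le0$. By Lemma 5, $p^*$ is aligned at some $\omega$, and (7) gives $L(p^*)\ge(R^*-R(\omega))\Psi(\omega)\ge0$. Thus $p^*\in P$, and it is a global maximizer by Theorem 3. Clearly statement 1 implies statement 2.

Suppose that statement 2 holds, and put $\epsilon=\beta_W(p)\le R^*<\beta_\infty$. Let $C$ be the set of points on the imaginary axis where $|p|=\epsilon w$. It is nonempty and invariant under conjugation. The polynomial $|p(i\nu)|^2-\epsilon^2W(\nu)$ is nonnegative and has degree $2n$, so $|C|\le n$.

Let $\mathcal C$ be the convex cone of real polynomials $g$ of degree less than $n$ with $\operatorname{Re}(g/p)>0$ on $C$. For $g\in\mathcal C$ and small $t>0$ we have $\beta_W(p+tg)>\epsilon$. To see this, note that on the compactified axis, $w/|p|$ attains its maximum exactly on $C$, and the derivative of $w/|p+tg|$ at $t=0$ is negative there. Local optimality therefore implies that $L$ does not vanish on $\mathcal C$.

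Assume that $|C|<n$. Then $g_1=s^{n-1-|C|}\prod_{z\in C}(s-z)$ has nonnegative coefficients, so $L(g_1)\ge B_1>0$. The cone $\mathcal C$ is nonempty by interpolation, and it is invariant under adding real multiples of $g_1$. Hence $L$ vanishes somewhere on it, a contradiction. Thus $|C|=n$, so $C$ is the root set of some $r_\omega$. Comparing double roots and leading coefficients gives (5), that is, $p=p_{\epsilon,\omega}$.

Put $t_z=\mu_zp(z)$, which is nonzero. For $g\in\mathcal C$,

$$L(g)=\sum_{z\in C}t_z\,\frac{g(z)}{p(z)} .$$

The numbers $g(z)/p(z)$ can be chosen freely in the open right half-plane, subject to conjugate symmetry. Since $L$ has constant sign on $\mathcal C$, the $t_z$ are real and have a common sign. The coefficient of $s^{n-1}$ in the Lagrange formula for $p-r_\omega$ is

$$a_1=\sum_{z\in C}\frac{p(z)}{r_\omega'(z)}=\sum_{z\in C}\frac{t_z}{L\big(r_\omega(s)/(s-z)\big)} .$$

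The last denominators have positive real parts by (2) and (3), and $a_1>0$. The common sign is therefore positive, which proves statement 3.

Suppose finally that statement 3 holds. The function $\Phi(\omega')=L(r_{\omega'})+\epsilon\Psi(\omega')$ is convex in $\log\omega'$ by Theorem 6. Using (1) and $L(p)=0$, we can write

$$\Phi(\omega')=\sum_z|\mu_z|\big(\epsilon w(z)-|p(z)|\big)+\sum_z\big(|\mu_zp(z)|-\operatorname{Re}(\mu_zp(z))\big),$$

where $z$ and $\mu_z$ now refer to $r_{\omega'}$. Both sums are smooth in $\omega'$. The first is nonpositive, the second is nonnegative, and both vanish at $\omega'=\omega$. So $\Phi$ and its gradient vanish at $\omega$, and convexity gives $\Phi\ge0$.

This says that $R\le\epsilon$, with equality at $\omega$. Hence $\omega=\omega^*$, $\epsilon=R^*$ and $p=p^*$. Alignment determines the values $p(z)=R^*w(z)\overline{\mu_z}/|\mu_z|$, and interpolation gives (8). ■

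Thus the root of multiplicity $n$ found in [BGMO12] gives way to an equioscillation property: $|p^*|/w$ attains its minimum at exactly $n$ points of the imaginary axis. The following computational statement is proved in Appendix A.

*Theorem 8:* Assume (4) with rational $B_j$ and $B_1,B_2>0$, and let $W$ be a weight with nonnegative rational coefficients. For $0<\delta<1$, the value $\beta^*$ can be computed with relative error at most $\delta$ in time polynomial in the input length and $\log(1/\delta)$. If $\deg W<2n$, then a rational $p\in P$ with $\beta_W(p)\ge(1-\delta)\beta^*$ can be computed within the same bound.

We next impose a decay rate. For $\sigma\in\mathbb R$, let $\beta^*(\sigma)$ be the supremum over $P$ of the complex stability radius with respect to the half-plane $\operatorname{Re}s<\sigma$. The *$\epsilon$-pseudozero abscissa* of $p$ is the largest real part of a root of a complex monic polynomial within distance $\epsilon$ of $p$. Let $\alpha_\epsilon^*$ be its infimum over $P$. By these definitions,

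$$\alpha_\epsilon^*=\inf\{\sigma\mid\beta^*(\sigma)>\epsilon\}.$$

As in [BGMO12], put $h(t)=L((s+t)^n)$. Suppose that $k=\deg h\ge2$, and define

$$\alpha_l=\min\{\sigma\in\mathbb R\mid h^{(j)}(-\sigma)=0\text{ for some }j\text{ with }l\le j<k\},\qquad l=0,1 .$$

Chen showed that $\alpha_0$ is the infimal root abscissa. The number $\alpha_1$ turns out to govern robustness.

*Corollary 9:* Suppose that $\deg h\ge2$.

1) If $\sigma\le\alpha_0$, then $\beta^*(\sigma)=0$.

2) If $\sigma>\alpha_1$, then $\beta^*(\sigma)=\infty$.

3) If $\alpha_0<\sigma<\alpha_1$, then Theorems 6 and 7, and Theorem 8 for rational data, apply to $p(s+\sigma)$. Up to a common scalar factor in the $B_j$, the data are

$$B_j(\sigma)=\frac{(n-j)!}{n!}\,h^{(j)}(-\sigma),\qquad W_\sigma(\nu)=\sum_{l=0}^{n-1}(\sigma^2+\nu^2)^l. \tag{10}$$

In particular, $\alpha_0\le\alpha_\epsilon^*\le\alpha_1$ for every $\epsilon>0$.

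*Proof:* Expanding $p$ in powers of $s-\sigma$ gives the constraint coefficients $L((s-\sigma)^{n-j})=B_j(\sigma)$. The weight $W_\sigma$ has nonnegative coefficients. We may assume that $B_k>0$.

For $\sigma\le\alpha_0$, all the $B_j(\sigma)$ are nonnegative. For $\sigma<\alpha_1$, those with $1\le j\le k$ are positive. If also $\sigma>\alpha_0$, then $B_0(\sigma)<0$, because $h$ increases on $(-\alpha_1,\infty)$ and vanishes at $-\alpha_0$.

For $\sigma>\alpha_1$, some $B_j(\sigma)$ with $j\ge1$ is negative. Otherwise Taylor's formula would make $h',\dots,h^{(k-1)}$ all positive at $-\alpha_1$. The three statements now correspond to the three cases of Theorem 3. ■

Chen's work rests on the fact that the convex hull of the Hurwitz region is the positive orthant. The following theorem, proved in Appendix B, is its robust counterpart. We identify a monic polynomial with its coefficient vector $a\in\mathbb R^n$.

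*Theorem 10:* If $W$ is admissible and $0<\epsilon<\beta_\infty$, then the closed convex hull of $K_\epsilon$ is $K_\epsilon+\mathbb R^n_+$. In particular, the latter set is convex.

For several constraints, [BGMO12] proposes bounding the optimum by combining them into one. For inequalities with nonnegative coefficients, the best such bound on the robust optimum is exact.

*Corollary 11:* Let $W$ be admissible and let $L_1,\dots,L_\kappa$ each satisfy (4). For $\lambda$ in the unit simplex, let $\beta^*_\lambda$ be the value given by Theorem 3 for $L_\lambda=\sum_l\lambda_lL_l$. Then

$$\sup\{\beta_W(p)\mid L_1(p)\le0,\ \dots,\ L_\kappa(p)\le0\}=\inf_\lambda\beta_\lambda^* .$$

*Proof:* A feasible $p$ has $L_\lambda(p)\le0$, so Lemma 4 gives the inequality $\le$. Conversely, let $\epsilon<\beta_\infty$ exceed the left side. The set

$$\{(L_1(p),\dots,L_\kappa(p))\mid p\in K_\epsilon\}+\mathbb R^\kappa_+$$

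is convex by Theorem 10 and does not contain the origin. Separation gives a $\lambda$ in the simplex with $L_\lambda\ge0$ on $K_\epsilon$. By (6), the corresponding $R^*$ is at most $\epsilon$, so $\beta_\lambda^*\le\epsilon$. ■

## IV. EXAMPLES

**Example 1.** For the two-mass-spring family, $L(p)=a_3-2a_1$ and $h(t)=20t^3-12t$. Hence $\alpha_0=-\sqrt{3/5}$ and $\alpha_1=-\sqrt{1/5}$. For a decay rate $t$ with $\sqrt{1/5}<t<\sqrt{3/5}$, equations (3) and (10) give

$$\beta^*(-t)=\max_{0<x_1<x_2<x_3}\ \frac{12t-20t^3-4tE_1}{\displaystyle\sum_{k=1}^3\frac{\sqrt{W_{-t}(\sqrt{x_k})\,\big[(10t^2-2+E_1-x_k)^2+16t^2x_k\big]}}{\sqrt{x_k}\,\prod_{j\ne k}|x_j-x_k|}},$$

where $E_1=x_1+x_2+x_3$. Where the quotient is positive, its logarithm is strictly concave in $(\log x_1,\log x_2,\log x_3)$.

**Example 2.** This problem has a closed-form solution in every degree. Let $W=1$, which models perturbation of the constant coefficient, and impose

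$$c\,a_1+a_2=d,\qquad c,d>0 .$$

The stable part of this family need not be convex. For $n=4$ and $c=d=1$, the coefficient vectors $(0.02,0.98,0.01,0.2)$ and $(0.5,0.5,0.01,0.005)$ are stable, but their midpoint is not.

Define $u,v>0$ by

$$nu^2+(n+1)cu=d,\qquad v^2=u^2+cu,$$

and define rescaled Chebyshev polynomials by $Q_0=1$, $Q_1=s$ and $Q_j=sQ_{j-1}+v^2Q_{j-2}$. We claim that

$$p^*=Q_n+2uQ_{n-1}+u^2Q_{n-2},\qquad \beta^*=2uv^{n-1}.$$

This polynomial has $a_1=2u$ and $a_2=u^2+(n-1)v^2$, so it satisfies the constraint. Put

$$r=Q_n-u^2Q_{n-2}=sQ_{n-1}+cuQ_{n-2}.$$

Then $r$ is the characteristic polynomial of an irreducible skew-symmetric tridiagonal matrix, and $Q_{n-1}/r$ is the last diagonal entry of its resolvent. So $r$ has simple imaginary roots $z$, with $Q_{n-1}(z)/r'(z)>0$.

On the imaginary axis, the recurrence gives $|Q_{n-1}|^2+Q_n\overline{Q_{n-2}}=v^{2n-2}$, and hence

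$$|p^*|^2=4u^2v^{2n-2}+|r|^2 .$$

Also, $p^*$ is the characteristic polynomial of $J-u(e_1e_1^T+e_ne_n^T)$, where $J$ is skew-symmetric and tridiagonal with off-diagonal entries $\pm v$. Its roots therefore lie in the closed left half-plane, and the last identity keeps them off the axis.

At a root $z$ of $r$, we have $p^*(z)=2u(c-z)Q_{n-1}(z)/c$ and $\mu_z=(c+z)/r'(z)$. Their product is positive, so statement 3 of Theorem 7 proves the claim.

**Example 3.** Consider the static output feedback problem

$$\dot x=Fx+G(u+d),\qquad y=Hx,\qquad u=Ky,$$

with $n$ states and one input. Assume that $(F,G)$ is controllable and that $H$ has rank $n-1$. The closed-loop characteristic polynomials $p$ then form a family with one affine constraint.

Let $f(s)=\det(sI-F)$ and $N(s)=C\operatorname{adj}(sI-F)G$. The transfer function from $d$ to the performance output $(Cx,\ D(u+d))$, with $D$ scalar, is $(N,Df)/p$. For stabilizing $K$, its $H_\infty$ norm is $1/\beta_W(p)$, where

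$$W(\nu)=\|N(i\nu)\|^2+D^2|f(i\nu)|^2 .$$

Whenever this polynomial is positive, Theorem 3 gives a formula for the infimal norm. If it is also admissible, then evaluating the formula is a convex problem.

For instance, $C=0$ and $D=1$ give the peak of the sensitivity function. This weight has nonnegative coefficients if every eigenvalue $\lambda$ of $F$ is nonzero and satisfies $|\operatorname{Im}\lambda|\le|\operatorname{Re}\lambda|$. Unstable eigenvalues are allowed.

## V. CONCLUDING REMARKS

Several questions remain open. Theorem 1 reduces the discrete-time problem to a search over at most $\lfloor n/2\rfloor$ angles, but we do not know how to carry out that search in polynomial time. Remark 2 shows that uniqueness fails there.

In continuous time, Theorem 3 holds for every weight, whereas our concavity proof needs admissibility. We do not know whether local maximizers remain global for weights with lightly damped zeros. When $B_1B_2=0$, the formula and its concavity remain valid for admissible weights, but we make no claim about attainment or running time. Families with complex coefficients have not been considered.

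## APPENDIX A
## PROOF OF THEOREM 8

Write poly for a quantity bounded by a polynomial in the input length, which is at least $n$.

We first locate $\omega^*$. Take $\omega_k=kt$ with $t=2^{-\mathrm{poly}}$ small enough that $A\le1/2$. Formula (3) then shows that $R^*\ge2^{-\mathrm{poly}}$. Since $\min w=w(0)$, the bounds (9) give

$$\omega_m^*\le2^{\mathrm{poly}},\qquad R^*\le2^{\mathrm{poly}},\qquad D_k(\omega^*)\ge2^{-\mathrm{poly}} .$$

Every factor of $D_k(\omega^*)$ is therefore at least $2^{-\mathrm{poly}}$. So we can compute $N=\mathrm{poly}$ such that $\log\omega^*$ lies in the interior of the polytope

$$X=\{\xi\mid \xi_1\ge-N,\ \ \xi_m\le N,\ \ \xi_{k+1}-\xi_k\ge2^{-N}\ (1\le k<m)\}.$$

On a $2^{-\mathrm{poly}}$-neighborhood of $X$, the functions $A$, $\Psi$, $1/\Psi$ and their gradients are bounded by $2^{\mathrm{poly}}$. They can be evaluated in time polynomial in the input length and the number of bits requested, since the elementary symmetric functions are obtained by multiplying polynomials.

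For a trial value $\epsilon>0$, the function $A-1+\epsilon\Psi$ is convex on $X$ by Theorem 6. The ellipsoid method [GLS88] minimizes it to additive accuracy $\tau$ in time polynomial in the input length and $\log(1/\tau)$. This function equals $(\epsilon-R)\Psi$. So we either certify that $R^*<\epsilon$ or find a point with $R\ge\epsilon-2^{\mathrm{poly}}\tau$.

Bisection on $\epsilon$ thus yields, for any $\delta'\in(0,1/2)$, a point $\xi\in X$ with $R\ge(1-\delta')R^*$, in time polynomial in the input length and $\log(1/\delta')$. With Theorem 3, this proves the first assertion.

Now let $\deg W<2n$. On the convex set $X\cap\{A<1\}$,

$$\nabla^2(-\log R)\ \succeq\ \nabla^2A\ \succeq\ 4B_2e^{-2N}I .$$

Hence the computed point is within $2^{\mathrm{poly}}\sqrt{\delta'}$ of $\log\omega^*$. The denominators $|\mu_z|$ and $|r'(z)|$ in (8) are at least $2^{-\mathrm{poly}}$ on $X$. Formula (8) therefore gives the coefficients of $p^*$ to any prescribed number of bits in polynomial time. Round $a_2,\dots,a_n$ to rationals and solve $L(p)=0$ for $a_1$. This produces a rational $p\in P$.

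By (5), $|p^*(i\nu)|\ge2^{-\mathrm{poly}}(1+|\nu|)^n$. A coefficient error of $2^{-\mathrm{poly}}\delta$ therefore ensures that $|p-p^*|\le\delta|p^*|$ on the imaginary axis. No polynomial on the segment from $p^*$ to $p$ then has an imaginary root. So $p$ is Hurwitz stable and $\beta_W(p)\ge(1-\delta)\beta^*$. ■

## APPENDIX B
## PROOF OF THEOREM 10

The set $K_\epsilon$ lies in $\mathbb R_+^n$, and it is closed because $W>0$. Let $\mathcal K$ be its closed convex hull. The paths in Lemma 4 show that each polynomial $g$ used there is a recession direction of $\mathcal K$. Letting $\tau\to0$ gives the coordinate directions. Thus $K_\epsilon+\mathbb R_+^n\subseteq\mathcal K$.

We claim that if $b\in\mathbb R^n$ has positive entries, then $b\cdot a$ has a unique minimizer on $\mathcal K$, and this minimizer lies in $K_\epsilon$.

The minimum $c>0$ over $K_\epsilon$ is attained because the sublevel sets are compact. Take $L(p)=-1+b\cdot a/c$. Since $L\ge0$ on $K_\epsilon$, inequality (6) gives $R^*\le\epsilon<\beta_\infty$. Every minimizer in $K_\epsilon$ lies in $P$ and has $\beta_W\ge\epsilon$, so it is a global maximizer of $\beta_W$ on $P$. By Theorem 7 there is only one, say $a^*$.

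By uniqueness and the positivity of $b$, for each $\tau>0$ there is a constant $C_\tau$ such that

$$\|a-a^*\|\le\tau+C_\tau\,(b\cdot a-c)\qquad(a\in K_\epsilon).$$

This inequality defines a closed convex set, so it also holds on $\mathcal K$. The claim follows.

The last step is a version of the density argument of Arrow, Barankin and Blackwell [ABB53]. Fix $y\in\mathcal K$. For $t>0$, let $a^{(t)}$ minimize

$$\sum_ja_j+t\sum_j\max\{a_j-y_j,0\}^2$$

over $\mathcal K$. The gradient $b$ of this function at $a^{(t)}$ has positive entries, and $a^{(t)}$ minimizes $b\cdot a$ over $\mathcal K$. By the claim, $a^{(t)}\in K_\epsilon$.

The minimum value is at most $\sum_jy_j$. So the points $a^{(t)}$ remain bounded, and every limit point as $t\to\infty$ is coordinatewise at most $y$. Such a limit point lies in $K_\epsilon$. Hence $y\in K_\epsilon+\mathbb R_+^n$. ■
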